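# Stackelberg Max Closure with Shared Projects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Stackelberg max closure game with limited supply, a leader assigns single copies of projects to followers and prices the projects under its control. Each follower then selects a closure of maximum value. Jungnitsch, Peis, and Schröder solved the game for two followers who share only priceable projects, and asked whether cost projects may be shared as well. We allow any number of followers and arbitrary overlaps. Call a shared project *critical* if some follower needs it even when no priceable project is on offer. If the conflict graph of the followers is bipartite and no project is critical, then four max-flow computations in networks of linear size yield an optimal solution. With a bipartite conflict graph and $q$ critical projects, $O(2^q)$ such computations suffice, and the base 2 is optimal under the strong exponential time hypothesis. For two followers with arbitrary shared cost projects, the best ratio achievable in polynomial time is exactly $1/2$, unless P = NP. More generally, for every fixed sharing pattern we give a strongly polynomial algorithm whose ratio is an explicit fractional covering parameter of the pattern. We show that improving any of these ratios is NP-hard, assuming a gap hardness statement for independent set that follows from the unique games conjecture and is proved unconditionally in a 2026 preprint.

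**Keywords:** project selection • Stackelberg games • maximum flows • approximation thresholds

## 1. Introduction

A firm has to weigh its profitable projects against the costly ones on which they depend. The *max closure problem* captures this decision. Its input is an acyclic digraph whose vertices are projects, together with a weight for each project. An arc $(u,v)$ says that $u$ cannot be carried out without $v$, and a set of projects that no arc leaves is a *closure*. Projects of positive weight are *benefit projects*, and the others are *cost projects*. Picard [19] showed that one max-flow computation finds a closure of maximum weight.

Jungnitsch et al. [12] turned this problem into a pricing game in which a leader sells some of the projects to several firms, the followers. Their main theorem [12, Theorem 2] concerns two followers and one copy of each project. It states that the leader's problem is solvable in strongly polynomial time, provided that the followers have only priceable projects in common. For $k\ge 3$ followers, they prove NP-hardness and give a $2/k$-approximation. They ask whether their algorithm extends to shared cost projects and whether better approximations exist.

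We study both questions through a single algorithm that applies to every number of followers and every kind of overlap.

### 1.1. StackMaxClosure with Shared Projects

The set $V$ of projects is partitioned into priceable projects $R$ and fixed-price projects $B$. Each $v\in B$ has a weight $w(v)\in\mathbb R$. We put $w(v)=0$ for $v\in R$ and write $w(X)=\sum_{v\in X}w(v)$, and similarly for other vectors. Each follower $i\in K=\{1,\dots,k\}$ has a nonempty subgraph $D_i=(V_i,A_i)$ of an acyclic digraph on $V$, and the sets $V_i$ cover $V$. A project is *shared* if it lies in at least two of these sets, and *private* otherwise. The size of the instance is $N=\sum_i(|V_i|+|A_i|)$.

There is one copy of each project. The leader chooses an *assignment*, which is a partition $(X_1,\dots,X_k)$ of $V$ with $X_i\subseteq V_i$, and prices $p:R\to\mathbb R_+$. Follower $i$ then selects a closure $C_i\subseteq X_i$ of $D_i$ that maximizes $w(C_i)-p(C_i\cap R)$. Ties are resolved in the leader's favor. The leader maximizes the revenue $\sum_i p(C_i\cap R)$, whose optimum we denote by $\mathrm{OPT}$. A $\beta$-approximation returns a solution with revenue at least $\beta\cdot\mathrm{OPT}$.

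If all shared projects are priceable, this is the limited supply model of [12]. We assign shared fixed-price projects in the same way as shared priceable ones. Theorem 5 treats a variant in which the leader has no control over them.

### 1.2. Sharing Patterns

The *outside option* $O_i$ of follower $i$ is the inclusionwise smallest maximum-weight closure among the closures of $D_i$ without priceable projects. It is unique, as we note in Section 2.2. A shared project is *critical* if it belongs to some $O_i$.

Shared priceable projects are never critical. If every benefit project depends on some priceable project, then all outside options are empty, and no project is critical, however the digraphs overlap.

**Example 1.** Two followers share two benefit projects $z$ and $z'$, each of weight 2. Each follower has a private cost project $d$ of weight $-1$, on which both $z$ and $z'$ depend. Each also has a private benefit project of weight 1 that depends on $d$ and on a private priceable project.

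A follower who receives $z$ or $z'$ pays for $d$ in any case, and is therefore willing to pay 1 to the leader. A follower who receives neither is willing to pay nothing. The leader earns 1 by giving both projects to one follower and 2 by splitting them. Thus the critical projects $z$ and $z'$ act as substitutes.

**Definition 1.** A *sharing pattern* is a pair $(G,H)$ of graphs on $K$ with $E(H)\subseteq E(G)$. An instance *has pattern* $(G,H)$ if, for all distinct $i,j\in K$,

- $V_i\cap V_j=\emptyset$ unless $\{i,j\}\in E(G)$, and
- $O_i\cap V_j=\emptyset$ unless $\{i,j\}\in E(H)$.

The *conflict graph* of an instance joins two followers if they share a project. We write $H=\emptyset$ if $H$ has no edges. Every instance in the model of [12] has pattern $(K_k,\emptyset)$, and every instance in our model has pattern $(K_k,K_k)$.

**Definition 2.** A pair $(I,J)$ with $I\subseteq J\subseteq K$ is *admissible* if $I$ is independent in $G$ and $J$ is independent in $H$. Let $\rho(G,H)$ be the largest number $\rho$ for which some random admissible pair satisfies

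$$\Pr[i\in I]\ge \rho/2\quad\text{and}\quad \Pr[i\in J]\ge\rho\qquad\text{for all } i\in K. \tag{1}$$

This is the value of a finite linear program. Recall that the fractional chromatic number $\chi_f(G)$ is the smallest $c$ such that some random independent set contains each vertex with probability at least $1/c$.

**Example 2.** The parameter takes the following values.

| Pattern | $\rho(G,H)$ |
|---|---|
| $G$ bipartite, $H=\emptyset$ | $1$ |
| $G$ has an edge, $H=\emptyset$ | $2/\chi_f(G)$ |
| $H=G$ | $1/\chi_f(G)$ |
| $G=K_4$, $H=K_{1,3}$ | $2/5$ |

In the first two rows one may take $J=K$, and in the third $I=J$. In the last row, let $c$ be the center of the star. The event $c\in J$ and the three events that a given leaf lies in $I$ are pairwise disjoint, so $\rho+3\rho/2\le1$. To attain $2/5$, take $I=J=\{c\}$ with probability $2/5$. Otherwise, let $J$ consist of all leaves and $I$ of one uniformly random leaf. This example shows that $\rho(G,H)$ can be smaller than both $2/\chi_f(G)$ and $1/\chi_f(H)$.

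### 1.3. Related Literature

Stackelberg network pricing goes back to Labbé et al. [14]. Briest et al. [3] solve Stackelberg bipartite vertex cover by flow computations when there is one follower and all priceable vertices lie on one side. Baïou and Barahona [2] give a faster algorithm. The single-follower algorithm for max closure in [12] is based on [3]. Later work treats Stackelberg vertex cover on paths (Eickhoff et al. [7]) and on trees (Scheder and Tantow [21]), and pricing against followers who solve NP-hard problems (Grüne et al. [9]). We know of no earlier answer to the question on shared cost projects.

Several of our tools come from the study of independent sets. The doubling construction in Section 2.3 is due to Nemhauser and Trotter [16] and, for two-variable inequalities, to Hochbaum et al. [11]. Hochbaum [10] rounds half-integral solutions along a coloring and obtains the ratio $2/k$ for $k$-colored graphs. Singh [22] expresses the integrality gap for vertex cover in terms of the fractional chromatic number. Xu et al. [23] obtain the ratio $2/k$ for supermodular labeling with $k$ labels. As Example 1 shows, the leader's revenue is not supermodular once critical projects are present.

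Feige and Reichman [8] show that improving the ratio $2/k$ for $k$-colored graphs is unique-games hard. Together with the reduction in [12, Theorem 7], this already gives the lower bound for the pattern $(K_k,\emptyset)$. We adapt their construction in Section 3.3. The new ingredients here are the notion of a critical project, the rounding along nested pairs $(I,J)$, and the gadget of Section 3.1.

### 1.4. Contribution

In Section 2, we extend the main theorem of [12]. If the conflict graph is bipartite and no project is critical, then four max-flow computations in networks of size $O(N)$ solve the leader's problem. With $q$ critical projects and a bipartite conflict graph, $O(2^q)$ computations suffice (Theorem 2). The step from two followers to a bipartite conflict graph is easy on its own, because followers on the same side can be merged. The gains are that cost and benefit projects may be shared and that the networks have linear size, whereas the reduction in [12] can create quadratically many edges. For every fixed pattern $(G,H)$, the same algorithm is a strongly polynomial $\rho(G,H)$-approximation (Theorem 3).

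In Section 3, we prove matching lower bounds.

- For two followers who share cost projects, every ratio above $1/2$ is NP-hard. Under the strong exponential time hypothesis (SETH), the factor $2^q$ cannot be replaced by $(2-\varepsilon)^q$ (Theorem 4). Together with Theorem 2, this answers the first open question of [12]. The hardness of ratios above $1/2$ persists if the leader cannot assign fixed-price projects and the followers choose one after the other (Theorem 5).
- Unless P = NP, a fixed pattern admits an exact polynomial algorithm, or even an approximation scheme, only if $G$ is bipartite and $H=\emptyset$ (Theorem 6).
- For every fixed pattern, every ratio above $\rho(G,H)$ is NP-hard (Theorem 7). This result assumes the gap hardness of independent set, which Khot and Regev [13] derive from the unique games conjecture and which a recent preprint [17] proves unconditionally. For $H=G$, the assumption is not needed.

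Under this assumption and P ≠ NP, the best possible ratio in the model of [12] is therefore $2/\chi_f(G)$ for every conflict graph $G$ with an edge. This exceeds $2/k$ whenever $G$ is not complete.

## 2. Efficient Algorithms for StackMaxClosure with Shared Projects

We first determine the revenue of a given assignment. We then establish the properties of this revenue that allow us to optimize the assignment.

### 2.1. Pricing a Given Assignment

For $i\in K$ and $X\subseteq V_i$, define

$$g_i(X)=\max\{w(C)\mid C\subseteq X \text{ is a closure of } D_i\},\qquad \pi_i(X)=g_i(X)-g_i(X\setminus R).$$

**Theorem 1** (cf. [3, 12]). *A follower $i$ who is restricted to $X\subseteq V_i$ pays at most $\pi_i(X)$, whatever the prices. For any assignment $(X_1,\dots,X_k)$, two max-flow computations in a network of size $O(N)$ yield prices under which every follower $i$ pays exactly $\pi_i(X_i)$.*

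The revenue formula is [12, Theorem 1]. Scheder and Tantow [21] observe that a constant number of flow computations suffices in the analogous vertex cover problem. We give a short proof in the appendix.

### 2.2. Structural Properties

If $C$ and $C'$ are closures, then so are their union and intersection, and

$$w(C\cup C')+w(C\cap C')=w(C)+w(C'). \tag{2}$$

Hence the maximum-weight closures within any given set are closed under intersection, and there is a unique smallest one. In particular, $O_i$ is well defined. Let $D_i'=(V_i',A_i')$ be obtained from $D_i$ by deleting $O_i$.

**Lemma 1.** *Let $i\in K$ and $X\subseteq Y\subseteq V_i$.*

*(a) We have $0\le\pi_i(X)\le\pi_i(Y)$.*

*(b) We have $\pi_i(X\cup O_i)=\max\{w(C)\mid C\subseteq X\text{ is a closure of }D_i'\}$.*

*(c) The smallest maximum-weight closure of $D_i$ within $X\setminus R$ is contained in $O_i$.*

**Proof.** (a) Nonnegativity is clear. Let $C$ attain $g_i(X)$, and let $C'$ attain $g_i(Y\setminus R)$. Then $C\cup C'\subseteq Y$ and $C\cap C'\subseteq X\setminus R$. By (2),

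$$g_i(X)+g_i(Y\setminus R)\le g_i(Y)+g_i(X\setminus R),$$

which is the claim.

(b) The definition of $O_i$ gives $g_i((X\cup O_i)\setminus R)=w(O_i)$. For any closure $C$ of $D_i$, the closure $C\cap O_i$ has no priceable project, so $w(C\cap O_i)\le w(O_i)$. By (2), $w(C\cup O_i)\ge w(C)$. Thus $g_i(X\cup O_i)$ is attained by a closure that contains $O_i$. Such closures are exactly the sets $O_i\cup C'$ in which $C'$ is a closure of $D_i'$, and the claim follows.

(c) Let $C$ be the closure in question. Since $C\cup O_i$ has no priceable project, $w(C\cup O_i)\le w(O_i)$. By (2), $w(C\cap O_i)\ge w(C)$. The minimality of $C$ implies $C=C\cap O_i$. □

Pairwise disjoint sets $X_i\subseteq V_i$ can always be enlarged to an assignment. Theorem 1 and Lemma 1(a) therefore give

$$\mathrm{OPT}=\max\Big\{\sum_{i\in K}\pi_i(X_i)\ \Big|\ X_i\subseteq V_i\text{ pairwise disjoint}\Big\}. \tag{3}$$

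In particular, the leader would gain nothing by withholding a project.

### 2.3. StackMaxClosure with Multiple Followers

Once follower $i$ holds $O_i$, Lemma 1(b) turns the revenue into the value of an ordinary max closure problem. We first grant all followers their outside options, even if these overlap, and solve a relaxation of the remaining problem. We then decide which followers are served.

#### 2.3.1. The Doubled Instance

Call a family $(P_i,Q_i)_{i\in K}$ *compatible* if $P_i$ and $Q_i$ are closures of $D_i'$ for all $i$, and $P_i\cap Q_j=\emptyset$ for all $i\ne j$. Its weight is $\sum_i(w(P_i)+w(Q_i))$.

**Lemma 2.** *Given the outside options, one max-flow computation yields closures $L_i\subseteq U_i$ of $D_i'$, for $i\in K$, such that*

*(a) $L_i\cap U_j=\emptyset$ for all $i\ne j$;*

*(b) $0\le w(L_i)\le w(U_i)$ for all $i$;*

*(c) $\sum_i(w(U_i)+w(L_i))\ge2\,\mathrm{OPT}$.*

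*The network has size $O(\Delta N)$, where $\Delta$ is the largest number of followers who share one project.*

**Proof.** Construct a digraph $\tilde D$ according to the following rules.

- For each $i\in K$ and $v\in V_i'$, create a vertex $v_i^+$ of weight $w(v)$ and a vertex $v_i^-$ of weight $-w(v)$.
- For each arc $(u,v)\in A_i'$, add the arcs $(u_i^+,v_i^+)$ and $(v_i^-,u_i^-)$.
- For all $i\ne j$ and $v\in V_i'\cap V_j'$, add the arc $(v_i^+,v_j^-)$.

To a vertex set $\tilde C$ of $\tilde D$, associate the sets

$$P_i=\{v\in V_i'\mid v_i^+\in\tilde C\},\qquad Q_i=\{v\in V_i'\mid v_i^-\notin\tilde C\}.$$

The arcs of the second rule do not leave $\tilde C$ exactly when all $P_i$ and $Q_i$ are closures. The arcs of the third rule do not leave $\tilde C$ exactly when $P_i\cap Q_j=\emptyset$ for all $i\neq j$. Thus closures of $\tilde D$ correspond bijectively to compatible families. The weight of $\tilde C$ is the weight of the family minus the constant $\sum_i w(V_i')$. By [19], one max-flow computation finds a compatible family $(P_i,Q_i)_{i\in K}$ of maximum weight.

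Put $U_i=P_i\cup Q_i$ and $L_i=P_i\cap Q_i$. For $j\ne i$, an element of $L_i$ lies in neither $Q_j$ nor $P_j$, which proves (a). Hence $(U_i,L_i)_{i\in K}$ is compatible, and by (2) it also has maximum weight. It stays compatible if a single $L_i$ is replaced by $\emptyset$, or if a single $U_i$ is replaced by $L_i$. This proves (b).

For (c), let $(X_1,\dots,X_k)$ be an optimal assignment. By Lemma 1(a) and (b), there are closures $C_i\subseteq X_i$ of $D_i'$ with

$$w(C_i)=\pi_i(X_i\cup O_i)\ge\pi_i(X_i).$$

These closures are pairwise disjoint. Therefore $(C_i,C_i)_{i\in K}$ is a compatible family of weight at least $2\,\mathrm{OPT}$. □

For a pair $(I,J)$ with $I\subseteq J\subseteq K$, define

$$\Phi(I,J)=\sum_{i\in I}w(U_i)+\sum_{i\in J\setminus I}w(L_i)$$

and

$$Y_i=\begin{cases}O_i\cup U_i&\text{if } i\in I,\\ O_i\cup L_i&\text{if } i\in J\setminus I,\\ \emptyset&\text{if } i\notin J.\end{cases} \tag{4}$$

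**Lemma 3.** *If the instance has pattern $(G,H)$ and $(I,J)$ is admissible, then the sets $Y_i$ are pairwise disjoint and $\sum_i\pi_i(Y_i)\ge\Phi(I,J)$.*

**Proof.** Let $i,j\in J$ be distinct. They are not adjacent in $H$, so $O_i\cap V_j=O_j\cap V_i=\emptyset$. If both lie in $I$, then they are not adjacent in $G$, and even $V_i\cap V_j=\emptyset$. Otherwise, say $i\notin I$. Then $Y_i\setminus O_i=L_i$ and $Y_j\setminus O_j\subseteq U_j$, and these sets are disjoint by Lemma 2(a). Hence $Y_i\cap Y_j=\emptyset$ in both cases.

By Lemma 1(b), $\pi_i(Y_i)\ge w(U_i)$ for $i\in I$, and $\pi_i(Y_i)\ge w(L_i)$ for $i\in J\setminus I$. Summing proves the inequality. □

The algorithm takes an instance and a list of admissible pairs.

**Algorithm 1** (StackMaxClosure with Shared Projects)

1. Compute the outside options $O_1,\dots,O_k$.
2. Compute the closures $L_i\subseteq U_i$ of Lemma 2.
3. Select a pair $(I,J)$ from the list that maximizes $\Phi(I,J)$.
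4. Enlarge the sets $Y_i$ in (4) arbitrarily to an assignment.
5. Compute prices for this assignment by Theorem 1.

Step 1 needs one max-flow computation. Take Picard's network (see the appendix) for the disjoint union of copies of the $D_i$, with all prices infinite. The vertices reachable from the source in the residual network of a maximum flow form the smallest minimum cut, and hence give all $O_i$. The algorithm thus uses four max-flow computations in total. By Lemmas 1(a) and 3, its revenue is at least $\Phi(I,J)$.

#### 2.3.2. The Bipartite Case

**Theorem 2.** *Consider an instance with any number of followers whose conflict graph is bipartite, and let $q$ be the number of critical projects.*

*(a) If $q=0$, then an optimal solution can be found by four max-flow computations in networks of size $O(N)$ and $O(N)$ further steps.*

*(b) In general, $O(2^q)$ such computations and $O(2^qN)$ further steps suffice.*

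**Proof.** (a) Let $G$ be the conflict graph, with bipartition $K=K'\cup K''$. Since $G$ has no triangle, each project belongs to at most two followers. Hence all networks have size $O(N)$, and the bipartition can be found in $O(N)$ steps. The instance has pattern $(G,\emptyset)$, so $(K',K)$ and $(K'',K)$ are admissible. By Lemma 2(c),

$$\Phi(K',K)+\Phi(K'',K)=\sum_i\big(w(U_i)+w(L_i)\big)\ge2\,\mathrm{OPT}.$$

Algorithm 1 with these two pairs therefore earns at least $\mathrm{OPT}$.

(b) Compute the outside options, and enumerate the $2^q$ ways of giving each critical project to one of its two followers. For each choice, form a reduced instance. Delete from $D_i$ every critical project given to another follower, together with all projects from which such a project is reachable in $D_i$. The closures of the reduced digraph are exactly the closures of $D_i$ that avoid the critical projects given to others. By (3), the optimum of each reduced instance is at most $\mathrm{OPT}$, with equality for the choice made by an optimal assignment.

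A project that is shared in a reduced instance was shared but not critical in the original one. By Lemma 1(c), the new outside options are subsets of the old ones, so this project is still not critical. Part (a) therefore solves each reduced instance. We enlarge the best of the resulting assignments to an assignment of the original instance and price it by Theorem 1. □

With Orlin's algorithm [18], the running time in (a) is $O(N^2)$, independently of the weights. For polynomially bounded integer weights, the randomized algorithm of Chen et al. [4] gives time $N^{1+o(1)}$. Theorem 2 of [12] is the special case in which $k=2$ and all shared projects are priceable.

#### 2.3.3. The General Case

**Theorem 3.** *For every fixed pattern $(G,H)$, Algorithm 1 with the list of all admissible pairs is a strongly polynomial $\rho(G,H)$-approximation for the instances with this pattern. More generally, the algorithm has ratio $\rho$ whenever its list contains the support of a random admissible pair that satisfies (1).*

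**Proof.** Let $(I,J)$ be such a random pair. Since $I\subseteq J$, we have

$$\mathbb E[\Phi(I,J)]=\sum_{i\in K}\Big(\Pr[i\in I]\,\big(w(U_i)-w(L_i)\big)+\Pr[i\in J]\,w(L_i)\Big).$$

Both $w(U_i)-w(L_i)$ and $w(L_i)$ are nonnegative by Lemma 2(b). Hence (1) and Lemma 2(c) give

$$\mathbb E[\Phi(I,J)]\ge\frac\rho2\sum_{i\in K}\big(w(U_i)+w(L_i)\big)\ge\rho\cdot\mathrm{OPT}.$$

The pair selected in Step 3 is at least as good as this average. There are at most $3^k$ admissible pairs, which is a constant for a fixed pattern. □

## 3. Complexity Results

By Theorem 1, the best revenue of a given assignment can be computed in polynomial time. An NP-hard gap for $\mathrm{OPT}$ therefore rules out the corresponding approximation ratio, unless P = NP.

### 3.1. Two Followers with Shared Fixed-Price Projects

We begin with a gadget that extends Example 1. It makes a follower willing to pay only if the follower's projects meet every set of a given family.

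Let $Z$ be a finite set, let $\mathcal S$ be a family of nonempty subsets of $Z$, and let $W>0$. Put $M=W|\mathcal S|+1$. A *locked follower* for $(Z,\mathcal S)$ has the following projects.

- There are private projects, called *targets*, with nonnegative weights that sum to at most $W$. Each target has arcs to a nonempty set of priceable projects. Priceable projects have no outgoing arcs.
- For each $S\in\mathcal S$, there is a private cost project $d_S$ of weight $-W$, called a *lock*. Every target has an arc to every lock.
- Each $z\in Z$ is a cost project of weight $-1$. Its *key* is a private benefit project $e_z$ of weight $M+1$, with arcs to $z$ and to every lock $d_S$ with $z\in S$.

In the *benefit version* of the gadget, $e_z$ and $z$ are merged into a single benefit project $z$ of weight $M$, which serves as its own key.

**Lemma 4.** *Let $i$ be a locked follower, in either version, and let $X\subseteq V_i$ contain all private projects of $i$. If $X$ meets every set in $\mathcal S$, then $\pi_i(X)$ is the total weight of the targets whose priceable successors all lie in $X$. Otherwise, $\pi_i(X)=0$.*

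**Proof.** If a closure does not contain the key of $z$, then adding this key and its successors raises the weight by at least $M-W|\mathcal S|=1$. Hence every maximum-weight closure within $X$, or within $X\setminus R$, contains the keys of all $z\in X\cap Z$.

Suppose that $X$ meets every set in $\mathcal S$. These closures then contain the set $F$ that consists of all locks, the elements of $X\cap Z$, and their keys. A closure within $X\setminus R$ contains no target, so $g_i(X\setminus R)=w(F)$. Within $X$, we may add to $F$ exactly those targets whose priceable successors lie in $X$, at no further cost. This proves the first claim.

Now suppose that $X\cap S=\emptyset$ for some $S\in\mathcal S$, and let $C\subseteq X$ be a closure. No key in $C$ has an arc to $d_S$. Removing from $C$ all targets, all priceable projects, and $d_S$ thus leaves a closure within $X\setminus R$. The weight does not decrease, because $C$ contains $d_S$ whenever it contains a target, and the targets weigh at most $W$ in total. Hence $g_i(X\setminus R)=g_i(X)$. □

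In Set Splitting, we are given $(Z,\mathcal S)$ and ask for a partition of $Z$ into two parts that both meet every set in $\mathcal S$. This problem is NP-complete (Lovász [15]). Unless SETH fails, it cannot be solved in time $(2-\varepsilon)^{|Z|}$ times a polynomial in the input size, for any $\varepsilon>0$ (Cygan et al. [5]).

**Theorem 4.** *For two followers, it is NP-hard to distinguish $\mathrm{OPT}=2$ from $\mathrm{OPT}\le1$. This holds if all shared projects are cost projects, and also if all shared projects are benefit projects. Unless SETH fails, in neither case can the distinction be made in time $(2-\varepsilon)^qN^{O(1)}$ for any $\varepsilon>0$, where $q$ is the number of critical projects.*

**Proof.** Given $(Z,\mathcal S)$, create two locked followers with $W=1$ who share exactly the projects in $Z$. Each has one target of weight 1, which depends on one private priceable project. By Lemma 4, $\pi_i(X_i)=1$ if $X_i$ meets every set in $\mathcal S$, and $\pi_i(X_i)=0$ otherwise. Thus $\mathrm{OPT}=2$ if a splitting exists, and $\mathrm{OPT}\le1$ otherwise.

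The two versions of the gadget give the two cases. The instance has polynomial size and $q\le|Z|$, which gives the bound under SETH. □

Since $\rho(K_2,K_2)=1/2$, Theorem 3 matches this gap.

**Remark 1.** Remark 1 of [12] states that the two-follower algorithm extends to shared benefit projects. When the leader assigns the single copy of such a project, as here, polynomial solvability holds if none of these projects is critical (Theorem 2). It fails in general unless P = NP (Theorem 4).

One might suspect that the hardness comes from letting the leader assign projects that it does not price. We therefore consider a *sequential variant*, in which the leader assigns and prices only the projects in $R$. Follower 1 chooses first, with access to all fixed-price projects in $V_1$. Follower 2 then chooses among the projects that follower 1 has left.

We use the following result of Dinur et al. [6]. For every $\delta>0$, given a set system $(Z,\mathcal S)$ and nonnegative weights $\mu$ with $\mu(Z)=1$, it is NP-hard to distinguish two cases: some set of weight at most $\delta$ meets every member of $\mathcal S$, or every such set has weight at least $1-\delta$.

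**Theorem 5.** *In the sequential variant with two followers who share only cost projects, it is NP-hard, for every $\delta\in(0,1/2)$, to distinguish optimal revenue at least $2-\delta$ from optimal revenue at most $1+\delta$.*

**Proof.** Follower 2 is a locked follower for $(Z,\mathcal S)$ as in the previous proof, with each $z\in Z$ a cost project of weight $-1$. For each $z\in Z$, follower 1 has a private benefit project of weight $1+\mu(z)$, with arcs to $z$ and to a private priceable project $r_z$.

Suppose that $T\subseteq Z$ meets every member of $\mathcal S$ and $\mu(T)\le\delta$. Set $p(r_z)=2$ for $z\in T$ and $p(r_z)=\mu(z)$ for $z\notin T$, and charge 1 for the priceable project of follower 2. It is optimal for follower 1 to select exactly the three projects associated with each $z\notin T$, paying at least $1-\delta$. This leaves $T$ to follower 2, who pays 1.

Now suppose that every set meeting all members of $\mathcal S$ has weight at least $1-\delta$. Fix any prices, and let $Z'$ be the part of $Z$ selected by follower 1. This follower obtains nonnegative value and hence pays at most $\mu(Z')\le1$. By Theorem 1 and Lemma 4, follower 2 pays at most 1, and pays nothing unless $Z\setminus Z'$ meets every member of $\mathcal S$. If it does, then $\mu(Z')\le\delta$. The revenue is thus at most $1+\delta$. □

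### 3.2. Patterns That Can Be Solved Exactly

We return to the model of Section 1.1. We write $\alpha(\Gamma)$ for the independence number of a graph $\Gamma$.

**Theorem 6.** *Fix a pattern $(G,H)$. If $G$ is bipartite and $H=\emptyset$, then the instances with this pattern can be solved in strongly polynomial time. Otherwise, there is an $\varepsilon>0$ such that approximating them within $1-\varepsilon$ is NP-hard.*

**Proof.** The first statement follows from Theorem 2(a). In the reductions below, each unused follower receives one private priceable project and nothing else. If $H$ has an edge, we place the instance of Theorem 4 on its endpoints. It remains to treat the case in which $G$ contains an odd cycle, whose vertices we name $0,1,\dots,2\ell$.

Maximum independent set is APX-hard in graphs of maximum degree three (Alimonti and Kann [1]). Let $\Gamma$ be such a graph, with $n$ vertices, $m$ edges, and no isolated vertex. Following Poljak [20], replace each edge by a path with $2\ell$ inner vertices, and call the result $\Gamma'$.

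An independent set of $\Gamma'$ contains at most $\ell$ inner vertices of each path, and at most $\ell-1$ if it contains both ends. Deleting one end of each path of the latter kind converts an independent set of size $\sigma$ in $\Gamma'$ into one of size at least $\sigma-\ell m$ in $\Gamma$. Conversely, every independent set of $\Gamma$ extends by $\ell$ inner vertices per path. Since $m\le3n/2$ and $\alpha(\Gamma)\ge n/4$, we obtain

$$\alpha(\Gamma')=\alpha(\Gamma)+\ell m\le(1+6\ell)\,\alpha(\Gamma).$$

Make every vertex of $\Gamma'$ a private benefit project of weight 1. The original vertices belong to follower 0, and the $h$th inner vertex of each path belongs to follower $h$. Make every edge of $\Gamma'$ a priceable project on which both of its endpoints depend. It is shared by two consecutive followers of the cycle, so the instance has pattern $(G,H)$.

The best revenue of an assignment is the number of vertices whose follower receives all incident edges. These vertices form an independent set of $\Gamma'$, and every independent set is contained in a set of this form. Hence $\mathrm{OPT}=\alpha(\Gamma')$. A $(1-\varepsilon)$-approximation for the leader thus yields a $(1-(1+6\ell)\varepsilon)$-approximation for $\alpha(\Gamma)$, which is NP-hard for small $\varepsilon$. □

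### 3.3. The Approximation Threshold of a Pattern

Our last result uses the following statement.

**(IS)** *For every $\delta>0$, there is a polynomial-time reduction from 3SAT to graphs $\Gamma$ such that $\alpha(\Gamma)\ge(1/2-\delta)|V(\Gamma)|$ for satisfiable formulas and $\alpha(\Gamma)\le\delta|V(\Gamma)|$ for unsatisfiable ones.*

Khot and Regev [13] derive (IS) from the unique games conjecture, and it is proved unconditionally in [17]. Because [17] is a recent preprint, we keep (IS) as an explicit assumption.

**Theorem 7.** *Fix a pattern $(G,H)$ and $\varepsilon>0$.*

*(a) Assuming (IS), it is NP-hard to approximate the instances with this pattern within $\rho(G,H)+\varepsilon$.*

*(b) Without this assumption, it is NP-hard to approximate them within $1/\chi_f(H)+\varepsilon$.*

*Ratios above 1 are excluded in both statements.*

**Proof.** (a) Write $\rho=\rho(G,H)$. By definition, $\rho$ is the maximum, over all random admissible pairs, of the smallest of the $2k$ numbers $\Pr[i\in J]$ and $2\Pr[i\in I]$. By the minimax theorem, there are nonnegative rational vectors $a,b\in\mathbb Q^K$ such that

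$$a(K)+b(K)=1\qquad\text{and}\qquad a(J)+2b(I)\le\rho\quad\text{for every admissible }(I,J). \tag{5}$$

Fix a small $\delta>0$. From a 3SAT formula, compute a graph $\Gamma$ on $n$ vertices as in (IS). From the same formula, compute an instance $(Z,\mathcal S)$ of Set Splitting that has a splitting if and only if the formula is satisfiable. Construct an instance of the leader's problem as follows.

- For each edge $e$ of $H$, take a fresh copy $(Z_e,\mathcal S_e)$ of $(Z,\mathcal S)$. Follower $i$ is a locked follower, with $W=2n$, for the union of the copies on the edges of $H$ incident to $i$. The elements of $Z_e$ are cost projects shared by the two endpoints of $e$.
- Follower $i$ has a target $\tau_i$ of weight $na_i$ and, for each $u\in V(\Gamma)$, a target $\tau_{i,u}$ of weight $2b_i$. These weights sum to at most $W$. All targets of $i$ depend on one private priceable project.
- For each edge $\{i,j\}$ of $G$ with $i<j$ and each ordered pair $(u,u')$ of adjacent vertices of $\Gamma$, there is a priceable project $r(i,u,j,u')$ shared by $i$ and $j$. The targets $\tau_{i,u}$ and $\tau_{j,u'}$ depend on it.

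Projects are shared only along edges of $G$, and fixed-price projects only along edges of $H$. The instance therefore has pattern $(G,H)$, and its size is polynomial.

Suppose that the formula is satisfiable. Let $T$ be an independent set of $\Gamma$ with $|T|\ge(1/2-\delta)n$. Divide each $Z_e$ between its two followers according to a splitting. Give $r(i,u,j,u')$ to $i$ if $u\in T$, and to $j$ otherwise. If $u'\in T$, then $u\notin T$, so the project goes to $j$. Thus every follower $i$ receives all priceable successors of $\tau_i$ and of each $\tau_{i,u}$ with $u\in T$. By Lemma 4,

$$\mathrm{OPT}\ge n\,a(K)+2\,b(K)\,|T|\ge(1-2\delta)n.$$

Now suppose that the formula is unsatisfiable, and consider any assignment. Let $J$ be the set of followers $i$ for which $X_i$ meets every set in every family $\mathcal S_e$ with $i\in e$. If both endpoints of an edge $e$ of $H$ were in $J$, they would split $(Z_e,\mathcal S_e)$. Hence $J$ is independent in $H$.

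For $u\in V(\Gamma)$, let $I(u)$ be the set of followers $i\in J$ who receive all priceable successors of $\tau_{i,u}$. By Lemma 4, the best revenue of the assignment is

$$\sum_{u\in V(\Gamma)}\big(a(J)+2b(I(u))\big). \tag{6}$$

Fix an edge $\{i,j\}$ of $G$ with $i<j$. The vertices $u$ with $i,j\in I(u)$ form an independent set of $\Gamma$. Indeed, if two of them, $u$ and $u'$, were adjacent, then both $i$ and $j$ would receive $r(i,u,j,u')$. There are therefore at most $\delta n$ such vertices.

It follows that $(I(u),J)$ is admissible for all but at most $|E(G)|\,\delta n\le k^2\delta n/2$ vertices $u$. By (5), an admissible term of (6) is at most $\rho$, and every term is at most 2. Hence

$$\mathrm{OPT}\le(\rho+k^2\delta)n.$$

For sufficiently small $\delta$, we have $\rho+k^2\delta<(\rho+\varepsilon)(1-2\delta)$. A $(\rho+\varepsilon)$-approximation then decides the formula.

(b) By the minimax theorem, there is a nonnegative rational vector $a$ with $a(K)=1$ and $a(J)\le1/\chi_f(H)$ for every independent set $J$ of $H$. Use the construction above with this vector, with $b=0$, and with $\Gamma$ a single vertex. If the formula is satisfiable, then $\mathrm{OPT}=1$. Otherwise, (6) gives $\mathrm{OPT}\le1/\chi_f(H)$. □

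For $H=\emptyset$, the instances in part (a) have no locks and share only priceable projects, so they belong to the model of [12]. For $G=H=K_k$, part (b) and Theorem 3 show that $1/k$ is the best possible ratio for a fixed number $k\ge2$ of followers with arbitrary overlaps, unless P = NP.

## 4. Open Problems

Our results assume one copy of each project. If several copies of a priceable project are sold at a common price, then the problem is APX-hard already for two followers [12, Theorem 6]. What is the approximation threshold in that setting? A second question concerns the sequential variant. With three or more followers, an early choice can block one follower and thereby release projects to another. Is the best ratio again determined by a covering parameter of the pattern? Finally, our lower bounds place no restriction on the individual digraphs. Which restrictions make instances with many critical projects tractable?

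## Appendix. Proof of Theorem 1

**Proof of Theorem 1.** A follower $i$ restricted to $X$ can secure the value $g_i(X\setminus R)$ at any prices. The selected closure $C$ therefore satisfies $w(C)-p(C\cap R)\ge g_i(X\setminus R)$. Since $w(C)\le g_i(X)$, we obtain $p(C\cap R)\le\pi_i(X)$.

Now fix an assignment. Delete from each $D_i$ all projects from which a project outside $X_i$ is reachable, including those outside $X_i$ themselves. Deleted projects cannot be selected, so the prices of priceable projects that remain in no digraph are irrelevant. The remaining digraphs are vertex disjoint, and we may treat their union as the digraph of a single follower. We denote its vertex set by $V$ again, and its functions by $g$ and $\pi$. Then $\pi(V)=\sum_i\pi_i(X_i)$. In view of the upper bound, it suffices to find prices with total revenue $\pi(V)$.

Picard's network for prices $p$ has a source $s$, a sink $t$, and the following arcs:

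- $(s,v)$ with capacity $w(v)$ for each benefit project $v$;
- $(v,t)$ with capacity $-w(v)$ for each fixed-price cost project $v$;
- $(v,t)$ with capacity $p(v)$ for each priceable project $v$;
- all precedence arcs, with infinite capacity.

Let $\nu(p)$ be the maximum flow value, and let $w^+$ be the total weight of the benefit projects. By [19], the follower's optimal value is $w^+-\nu(p)$. In particular,

$$\nu(0)=w^+-g(V),\qquad \nu(\infty)=w^+-g(V\setminus R),\qquad \pi(V)=\nu(\infty)-\nu(0).$$

Compute a maximum flow $f_0$ for $p=0$. Then raise the capacities of the arcs from $R$ to $t$ to infinity. Augment $f_0$ to a maximum flow $f$ by one max-flow computation in the residual network, from which the arcs leaving $t$ are omitted. This omission does not change the maximum flow value, and it ensures that the flow on no arc into $t$ decreases.

Set $p(v)=f(v,t)$ for $v\in R$. The arcs from fixed-price projects to $t$ still carry at least $\nu(0)$ units, so

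$$p(R)\le\nu(\infty)-\nu(0)=\pi(V).$$

Moreover, $f$ is feasible for the prices $p$. Thus $\nu(p)=\nu(\infty)$, and the follower's optimal value at these prices is $g(V\setminus R)$.

Let $C$ be a closure with $w(C)=g(V)$. Then

$$g(V\setminus R)\ge w(C)-p(C\cap R)\ge g(V)-p(R)\ge g(V)-\pi(V)=g(V\setminus R).$$

Equality holds throughout. Hence $C$ is optimal for the follower and $p(C\cap R)=\pi(V)$. By the tie-breaking rule, the leader earns $\pi(V)$. □
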